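# Group Irrationality or Dictatorship? Non-Bayesian Social Learning with Tolerance for Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Misinformed individuals who exchange beliefs can settle on a state that each would have rejected alone. This paper asks which learning rules avoid such *group irrationality*. I consider memoryless rules, possibly time-varying, that keep odds within the range of those reported and commute with public information. With three or more states, the answer depends on how much disagreement in log odds a rule tolerates. If tolerance is bounded, every rule that avoids group irrationality is a dictatorship: whenever signals are independent and sufficiently rich, society learns what one fixed individual would have learned alone. If tolerance grows without bound, however slowly, an explicit rule avoids group irrationality on every strongly connected network. This rule still pools dispersed information under correct specification. With $K$ states, it learns the truth whenever those who would learn it alone hold more than $1-1/K$ of network centrality. A variant outside the class needs only a majority.

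**JEL Classification:** D71, D83, D85

**Keywords:** Social learning, model misspecification, group irrationality, dictatorship, disagreement

> "If all mankind minus one, were of one opinion, and only one person were of the contrary opinion, mankind would be no more justified in silencing that one person, than he, if he had the power, would be justified in silencing mankind."
>
> —John Stuart Mill, *On Liberty*

## 1 Introduction

People who learn from one another inherit one another's mistakes. When everyone reads evidence correctly, simple ways of averaging beliefs lead a society to the truth (Jadbabaie et al., 2012; Molavi et al., 2018). Chen (2024) shows what can happen otherwise. Society may come to believe in a state that every member, learning alone, would have ruled out. He calls this *group irrationality* and proves that all regular aggregators with power-mean tails are susceptible to it.

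His result leaves open whether any rule can do better. Two rules avoid group irrationality trivially: nobody listens, or everybody copies one person. Neither pools information. Can individuals who remember only their current beliefs have the wisdom of crowds without group irrationality?

This paper answers the question by relaxing an assumption that looks harmless. In Chen's model, individuals agree after every round of communication, and he conjectures (footnote 9) that his findings survive if agreement is only asymptotic. I show that the amount of disagreement is decisive when it is measured in log odds. Two people who assign probabilities $10^{-6}$ and $10^{-60}$ to a state agree for practical purposes, but the difference between them can still record what each has seen. I call the log-odds gap that a rule allows to persist its *tolerance*.

The rules I study have no prescribed functional form. They may be discontinuous, vary over time, and operate on any network. I require that communication keeps odds within the range of those reported, and that it commutes with updating on public information. With at least three states, the main result is a dichotomy: *a non-dictatorial rule of this kind can be immune to group irrationality if and only if its tolerance is allowed to be unbounded.*

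Theorem 1 is the negative half. If tolerance is bounded and the rule is immune, then one individual determines everyone's long-run beliefs in every environment with independent and sufficiently rich signals. Even the exponential rates of learning are hers. The theorem also shows that, with bounded tolerance, a single misinformed individual can prevent learning in a society of any size.

Theorem 2 is the positive half. I construct a *tolerant rule*, under which an individual concedes little to her neighbors until the gap between them passes a slowly growing threshold. On any strongly connected network, this turns the weighted mean of relative entropies that governs log-linear learning into a weighted median. With $K$ states, a state survives only if it is a best fit for individuals holding at least $1/K$ of network centrality. Group irrationality therefore never occurs, and the influence of the misinformed is limited however extreme their errors are. Under correct specification, society still learns a truth that no member could identify alone.

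Section 2 gives examples. Sections 3 and 4 describe the model and discuss its assumptions. Sections 5 and 6 present the two theorems. Section 7 extends both beyond the main class of rules. Sections 8 and 9 review the literature and conclude. Proofs are in the Appendix.

## 2 Examples

**Example 1.** (A compromise that nobody believes) This environment is Example 1 of Chen (2024). Two individuals observe fair coin tosses. Individual 1 thinks that the probability of heads is $9/10$, $1/2$ and $2/3$ in states $\theta_1$, $\theta_2$ and $\theta_3$. Individual 2 interchanges $\theta_1$ and $\theta_2$. Alone, they would learn $\theta_2$ and $\theta_1$ respectively. If they average their log-beliefs, both become certain of $\theta_3$. Under the tolerant rule with equal weights, both reject $\theta_3$ at the exponential rate $\frac12\log\frac98$.

**Example 2.** (One against nineteen) There are two states and twenty equally central individuals, whose signals match the state with probability $0.55$. Nineteen know this, so their log odds on the truth would grow by about $0.020$ per period in isolation. The twentieth thinks that her signal is wrong with probability $0.99$, so hers would fall by about $0.460$. The mean of these drifts is negative, and the log-linear rule leads everyone to the wrong state. Under the tolerant rule, everyone's log odds grow at the median rate of $0.020$. This holds even if all communication passes through the misinformed individual.

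## 3 Model Setup

The state space $\Theta$ has $K\ge2$ elements, and the true state is $\theta^*$. There are $n\ge2$ individuals. Let $V=\{x\in\mathbb R^\Theta:\sum_\theta x(\theta)=0\}$, with Euclidean norm $|\cdot|$, and let $\Pi$ be the orthogonal projection onto $V$. I represent a full-support belief $\mu$ by its *log-belief* $\Pi\log\mu$. The *size* of a profile $x\in V^n$ is $|x|_\infty=\max_i|x_i|$, and its *disagreement* is $D(x)=\max_{i,j}|x_i-x_j|$.

### 3.1 Private learning stage

Individual $i$ enters period $t$ with log-belief $x_{i,t-1}$. She observes a signal $s_{i,t}$ and applies Bayes' rule with a possibly misspecified likelihood $\hat l_i$. Her log-belief becomes
$$y_{i,t}=x_{i,t-1}+\xi_{i,t},\qquad \xi_{i,t}=\Pi\log\hat l_i(s_{i,t}|\cdot).$$
The profiles $\xi_t$ are bounded and i.i.d. over time, and may be correlated across individuals. I also refer to them as signals.

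An ***environment*** consists of the true state, the priors $x_0\in V^n$, and the law $P$ of $\xi_t$. It is *independent* if $P$ is a product across individuals, and *finite* if $P$ has finite support.

### 3.2 Social learning stage

A ***rule*** is a sequence of Borel maps $f_t:V^n\to V^n$, with $x_t=f_t(y_t)$. Let $\mu_{i,t}$ be the belief represented by $x_{i,t}$. A rule is ***admissible*** if it satisfies the following two assumptions.

**Assumption 1.** (Intermediate likelihood ratio) *For all $i,t,y,\theta,\theta'$, the number $f_{i,t}(y)(\theta)-f_{i,t}(y)(\theta')$ lies between the minimum and the maximum over $j$ of $y_j(\theta)-y_j(\theta')$.*

**Assumption 2.** (External Bayesianity) *For all $i,t,y$ and $c\in V$, $f_{i,t}(y_1+c,\dots,y_n+c)=f_{i,t}(y)+c$.*

**Definition 1.** Let $(\tau_t)$ be nonnegative and nondecreasing. A rule has ***tolerance*** $(\tau_t)$ if there is a summable sequence $\beta_k\ge0$ with the following property. For every $M$ there is a date $t_0$ such that, for all priors and signal sequences of size at most $M$,
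$$D(x_t)\le\tau_t+\sum_{k=0}^{t-1}\beta_k|\xi_{t-k}|_\infty\qquad\text{for all }t\ge t_0.\tag{1}$$
It has ***bounded tolerance*** if this holds for some bounded $(\tau_t)$.

Thus $\tau_t$ bounds the disagreement that recent news does not account for.

### 3.3 Group irrationality and dictatorship

The *fit* of individual $i$ is $m_i=\mathbb E\xi_{i,t}$. Up to a constant, $-m_i(\theta)$ is the relative entropy of state $\theta$ under her model. Learning alone, she would concentrate on $\Theta_i=\arg\max_\theta m_i(\theta)$ (Berk, 1966). Following Chen (2024), she is ***innocuous*** if $\Theta_i=\{\theta^*\}$.

**Definition 2.** A rule is ***immune*** to group irrationality in an environment if $\mu_{i,t}(\cup_j\Theta_j)\to1$ almost surely for every $i$. It is immune if this holds in every environment.

An environment is ***$R$-rich*** if it is independent and the law of each $\xi_{i,t}$ dominates a positive multiple of Lebesgue measure on $\{s\in V:|s|\le R\}$. Any independent environment becomes $R$-rich if each signal is replaced, with arbitrarily small probability, by a uniform draw from this ball.

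**Definition 3.** A rule is a ***dictatorship*** if there are an individual $d$ and a number $R$ such that, in every $R$-rich environment, $x_{i,t}/t\to m_d$ almost surely for every $i$.

In those environments, all beliefs concentrate on $\Theta_d$ regardless of the other individuals' evidence.

## 4 Discussion of Assumptions

**Social learning rule.** Rules act only on current beliefs, which is the imperfect recall assumption of Molavi et al. (2018). Assumption 1 is Assumption 3 of Chen (2024). Assumption 2 is a classical axiom of opinion pooling (Genest, 1984). It says that commonly interpreted news has the same effect whether it arrives before or after communication. The log-linear rule satisfies it. Other power means satisfy it in the limit of extreme beliefs, a case treated in Section 7.1.

**Tolerance.** Chen's model has tolerance zero. Log-linear learning on a fixed, strongly connected, aperiodic network has bounded tolerance, because disagreement decays geometrically. Unbounded tolerance is compatible with asymptotic consensus. If log-beliefs grow linearly toward a single state and $\tau_t=o(t)$, then everyone becomes certain of that state.

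**Perceptions.** Every bounded law $P_i$ on $V$ arises from some perception. Let the signal be $s\in V$ with true law $P_i$. Let its perceived density relative to $P_i$ in state $\theta$ be $\varepsilon e^{s(\theta)}$, and assign the remaining perceived probability to a signal that never occurs.

Theorem 1 does not depend on such signals. The laws used in its proof have supports containing a neighborhood of $0$, or a fine grid in one. The vector $(1,\dots,1)$ is then interior to the convex cone generated by the vectors $e^s$. So $\varepsilon$ can be replaced by a positive function of $s$ that makes every density integrate to one.

## 5 Bounded Tolerance and Dictatorship

Call a rule *equicontinuous* if the maps $f_t$ are uniformly equicontinuous on bounded sets. Every continuous time-invariant rule is equicontinuous.

**Theorem 1.** (Impossibility) *Consider an admissible rule with bounded tolerance.*

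*(i) If $K\ge3$ and the rule is immune in all independent environments, then it is a dictatorship.*

*(ii) If $K\ge2$ and $n\ge3$, there is an independent environment in which at least $n-1$ individuals are innocuous and, with positive probability, someone fails to learn the truth.*

*If the rule is equicontinuous, both statements hold with "finite independent" in place of "independent."*

### 5.1 Proof sketch

The first step shows that bounded tolerance forces society to forget. Under Assumption 2, the past affects current revisions only through current disagreements. If these are bounded, an occasional burst of large signals erases them. Society then forgets at a geometric rate, and the long-run drift $\Gamma$ of its log-beliefs is an *analytic* function of the signal probabilities.

The second step translates immunity into a restriction on $\Gamma$. Adding $c$ to everyone's signals adds $c$ to $\Gamma$ and to each $m_i$. So, for every $c$, a state that uniquely maximizes $\Gamma+c$ must maximize some $m_i+c$.

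With three or more states, this restriction confines $\Gamma$ to a set with corners. A differentiable function can satisfy it near unanimity only by following one individual $d$ to first order. The restriction then forces $\Gamma$ to agree with $m_d$, one coordinate at a time, on open sets of profiles. Analyticity extends the equality to all profiles.

## 6 Growing Tolerance and the Wisdom of Crowds

### 6.1 The tolerant rule

Let $A$ be an irreducible row-stochastic matrix, where $A_{ij}>0$ means that $i$ listens to $j$. Let $\pi$ be its stationary distribution, so that $\pi_i$ is the *centrality* of $i$.

A *schedule* is a nondecreasing sequence $\lambda_t\ge2$ such that $\lambda_t\to\infty$ and $\lambda_tt^{-1/12}$ is nonincreasing. Schedules can grow arbitrarily slowly. Set
$$L_t=\lambda_t^6,\qquad a_t=\lambda_t^{-7},\qquad b_t=\lambda_t^{-5},\qquad \varphi_t(r)=a_tr+b_t\max\{r-L_t,0\}.$$
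The ***tolerant rule*** is
$$x_{i,t}=y_{i,t}+\Pi\varphi_t(g_{i,t}),\qquad g_{i,t}=\sum_jA_{ij}y_{j,t}-y_{i,t},\tag{2}$$
where $\varphi_t$ is applied state by state.

The *gap* $g_{i,t}(\theta)$ measures how much more $i$'s neighbors favor $\theta$ than she does. She concedes a tiny fraction $a_t$ of every gap, and a larger fraction $b_t$ of any excess over $L_t$. She needs to know only the date and her neighbors' current beliefs.

**Definition 4.** The ***median set*** $\mathcal M$ is the set of $\gamma\in V$ that minimize
$$J(\gamma)=\sum_i\pi_i\max_\theta\,[m_i(\theta)-\gamma(\theta)].$$

With two states, $J$ is a weighted sum of absolute deviations, so $\mathcal M$ consists of the weighted medians of the fits. In general, it is a weighted version of the tropical median of Comăneci and Joswig (2024). Define the *support* of a state by $S(\theta)=\sum_{i:\theta\in\Theta_i}\pi_i$.

**Theorem 2.** (Learning with growing tolerance) *For every irreducible $A$ and every schedule, the tolerant rule is admissible and has tolerance $(\lambda_t^7)$. In every environment, almost surely and for every $i$:*

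*(i) The distance from $x_{i,t}/t$ to $\mathcal M$ tends to zero.*

*(ii) If $S(\theta)<1/K$, then $\mu_{i,t}(\theta)\to0$ exponentially fast. In particular, the rule is immune, and everyone learns the truth if innocuous individuals hold more than $1-1/K$ of centrality.*

*(iii) If $m_j(\theta)\ge m_j(\theta')$ for all $j$, strictly for some $j$, then*
$$\liminf_{t\to\infty}\frac{\lambda_t^2}{t}\log\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\theta')}>0.$$
*In particular, everyone learns the truth if all models are correct and each false state can be distinguished from $\theta^*$ by someone.*

Together, the two theorems give the dichotomy.

**Corollary 1.** (Dichotomy) *Let $K\ge3$. There is an admissible, immune, non-dictatorial rule with tolerance $(\tau_t)$ if and only if $\tau_t\to\infty$.*

*Remark 1.* Suppose no coalition has centrality exactly $j/K$ for an integer $0<j<K$. Then $\mathcal M$ is a single point. For Lebesgue-almost every profile of fits, all beliefs converge to the same point mass. Asymptotic consensus alone therefore does not produce group irrationality.

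### 6.2 Intuition: disagreement as a ballot

An individual's gaps sum to zero across states, and none stays much above $L_t$. Hence
$$q_i(\theta)=\frac1K\left(1-\frac{g_{i,t}(\theta)}{L_t}\right)\tag{3}$$
is approximately a probability distribution, which we can read as her ballot. Her signals push the ballot toward the states that she favors most, relative to society's drift. However strong her misinformation is, she has only one ballot.

Gaps also average to zero across individuals under $\pi$, so each state receives $1/K$ of the weighted ballots. Consider the state toward which society drifts fastest. Those who vote for it favor it at least as much as society does, so it is a best fit for each of them.

### 6.3 Can the guarantees be improved?

Theorem 2 requires a supermajority when $K\ge3$, and the rate in part (iii) is slightly slower than exponential. Both features are unavoidable under Assumption 2, whatever the tolerance.

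**Proposition 1.** (Limits) *Consider a rule satisfying Assumption 2.*

*(i) For every partition of society into $K$ groups, there is an independent environment in which everyone outside one group is innocuous and, with positive probability, someone fails to learn the truth.*

*(ii) If the rule is immune, then in every environment with no innocuous individual, $\frac1t\log(1-\mu_{i,t}(\theta^*))\to0$ almost surely for every $i$.*

For $K$ equally central groups, part (i) shows that the threshold $1-1/K$ is sharp. Part (ii) says that an immune society cannot learn exponentially fast a truth that no member can identify.

## 7 Extension: Rules That Are Not Externally Bayesian

### 7.1 Rules with externally Bayesian tails

Let $f$ be a time-invariant rule. A ***tail*** of $f$ at a state $\theta_0$ is a continuous, time-invariant, admissible rule $f^0$ with bounded tolerance, such that $f(y)-f^0(y)\to0$ uniformly as all beliefs in $y$ approach the point mass on $\theta_0$.

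**Proposition 2.** (Dictatorial tails) *Let $K\ge3$. If a time-invariant rule is immune in all finite independent environments, then each of its tails is a dictatorship.*

**Corollary 2.** (Power means on networks) *Let $K\ge3$ and $p\in\mathbb R$, and let $A$ be irreducible with positive diagonal. Consider a time-invariant rule and a state $\theta_0$. Suppose that, as all reported beliefs $\mu_j$ approach the point mass on $\theta_0$, each individual $i$'s revised belief in each $\theta\ne\theta_0$ is asymptotically equivalent to $(\sum_jA_{ij}\mu_j(\theta)^p)^{1/p}$, read as the geometric mean if $p=0$. Then the rule is not immune.*

For three or more states, this extends the susceptibility to group irrationality found by Chen (2024) to networks, as he conjectured.

### 7.2 Learning by plurality

Suppose individuals slightly discount what they hear. The ***discounted rule*** is (2) with $\lambda_t=2t^{1/20}$ and with gaps
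$$g_{i,t}=(1-1/\lambda_t)\sum_jA_{ij}y_{j,t}-y_{i,t}.$$
It is still local and memoryless, but it violates Assumptions 1 and 2.

Let $\sigma(\theta)=\sum_{i:\theta\in\Theta_i}\pi_i/|\Theta_i|$. This is the weighted vote share of $\theta$ when each individual splits her vote among her best fits.

**Proposition 3.** (Plurality) *Under the discounted rule, for every irreducible $A$ and every environment, $x_{i,t}(\theta)/\lambda_t^7\to K\sigma(\theta)-1$ almost surely for all $i$ and $\theta$.*

Beliefs thus concentrate, at a subexponential speed, on the winners of a vote among the conclusions that individuals would have reached alone. The rule is immune, and it learns the truth under correct specification and joint identification. For any number of states, it also learns the truth whenever innocuous individuals hold more than half of centrality.

## 8 Related Literature

The paper relates to two literatures. The first studies non-Bayesian social learning. The closest paper is Chen (2024), from which I take the two-stage model and the concept of group irrationality. He studies a class of time-invariant rules with immediate consensus, none of which is immune. Molavi et al. (2018) and Oukaci et al. (2026) allow time-varying rules and vanishing attention, but assume correct specification. Nedić et al. (2017) show that log-linear learning selects a minimizer of average relative entropy. Vanishing attention alone would not change the mean into a median, since a log-linear rule preserves the centrality-weighted average of log-beliefs.

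The second literature studies robust learning. Mitra et al. (2021) withstand adversarial agents by having each individual keep a separate private belief, under redundancy conditions on the network and the signals. Theorem 2 needs neither extra memory nor network redundancy, but its misinformed individuals do follow the rule. Amir et al. (2021) introduce a DeGroot rule in which individuals ignore small disagreements. The tolerance band in (2) is closely related to theirs. Their signals arrive once and their band is small and fixed, whereas here signals keep arriving and the band must grow.

Several ideas in the proofs have precedents. Theorem 1 resembles the theorem of Arrow (1951) in form. Its use of smoothness is related to the link between fast simulation and analyticity in Nacu and Peres (2005), and to the impossibility of unbiased estimation of kinked functionals in Hirano and Porter (2012). The static properties of the median set are due, for equal weights, to Comăneci and Joswig (2024). Gaps act as Lagrange multipliers in Theorem 2, much as queue lengths do in Neely (2010). Proposition 1(i) uses the voting cycle behind the supermajority bound of Greenberg (1979).

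## 9 Conclusion

When individuals remember only their current beliefs, their disagreements are the record of whose evidence pointed where. An admissible rule that keeps these disagreements bounded loses that record. With three or more states, it must then accept either group irrationality or a dictator. Any unbounded growth in tolerance removes the conflict.

Two questions remain. The tolerant rule uses calendar time, and I do not know whether a time-invariant admissible rule can match its guarantees. It would also be useful to know how the dichotomy changes when individuals choose their own experiments.

## Bibliography

Amir, Gideon, Itai Arieli, Galit Ashkenazi-Golan, and Ron Peretz (2021) "Robust naive learning in social networks," arXiv:2102.11768.

Arrow, Kenneth J. (1951) *Social Choice and Individual Values*: Wiley.

Berk, Robert H. (1966) "Limiting behavior of posterior distributions when the model is incorrect," *Annals of Mathematical Statistics*, 37, 51–58.

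Chen, Jaden Yang (2024) "The wisdom of crowds or group irrationality? Non-Bayesian social learning with misinformation," working paper.

Comăneci, Andrei and Michael Joswig (2024) "Tropical medians by transportation," *Mathematical Programming*, 205. arXiv:2205.00036.

Genest, Christian (1984) "A characterization theorem for externally Bayesian groups," *Annals of Statistics*, 12, 1100–1105.

Greenberg, Joseph (1979) "Consistent majority rules over compact sets of alternatives," *Econometrica*, 47, 627–636.

Hirano, Keisuke and Jack R. Porter (2012) "Impossibility results for nondifferentiable functionals," *Econometrica*, 80, 1769–1790.

Jadbabaie, Ali, Pooya Molavi, Alvaro Sandroni, and Alireza Tahbaz-Salehi (2012) "Non-Bayesian social learning," *Games and Economic Behavior*, 76, 210–225.

Mitra, Aritra, John A. Richards, and Shreyas Sundaram (2021) "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Transactions on Automatic Control*, 66. arXiv:1907.03588.

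Molavi, Pooya, Alireza Tahbaz-Salehi, and Ali Jadbabaie (2018) "A theory of non-Bayesian social learning," *Econometrica*, 86, 445–490.

Nacu, Şerban and Yuval Peres (2005) "Fast simulation of new coins from old," *Annals of Applied Probability*, 15, 93–115.

Nedić, Angelia, Alex Olshevsky, and César A. Uribe (2017) "Fast convergence rates for distributed non-Bayesian learning," *IEEE Transactions on Automatic Control*, 62, 5538–5553.

Neely, Michael J. (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems*: Morgan & Claypool.

Oukaci, Sammy, Pol Rodríguez Farrés, and Jesus Cerquides (2026) "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611.

## A Proofs

Throughout, $C$ denotes a constant that does not depend on time and may change from line to line. To *shift* an environment by $c\in V$ is to add $c$ to every signal. Under Assumption 2, this replaces $x_{i,t}$ by $x_{i,t}+tc$ and $m_i$ by $m_i+c$. Shifts preserve independence and finiteness.

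### A.1 Auxiliary Results

Fix an admissible rule with bounded tolerance, and let $R=\sup_t\tau_t+\sum_k\beta_k+2$. In this subsection and the next, "rich" means $R$-rich. Define
$$z_t=(x_{i,t}-x_{1,t})_i,\qquad \Delta_t=x_{1,t}-x_{1,t-1},\qquad \Gamma_T(P)=\frac1T\sum_{t\le T}\mathbb E\Delta_t.$$
By Assumption 2, $(z_{t+1},\Delta_{t+1})$ is a function of $t$ and $z_t+\xi_{t+1}$. So $(z_t)$ is a Markov chain.

Fix a bound $M\ge R$ on signals and any bound on priors. Call a value of $z_t$ *reachable* if some history within these bounds produces it. By (1) and Assumption 1, $z_t$ and $\Delta_t$ are uniformly bounded over such histories. After the date $t_0$ of Definition 1, these bounds do not depend on the bound on priors.

**Lemma 1.** (Forgetting) *Let $P$ be rich. There are $\ell$, $\delta>0$, $\rho<1$ and $C$, independent of the priors, such that the following hold for $t\ge t_0$.*

*(i) The transition from $z_t$ to $z_{t+\ell}$ contracts, by the factor $1-\delta$, the total variation of every complex measure of mass zero on reachable values.*

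*(ii) For reachable $z$ and $j\ge1$, $|\mathbb E[\Delta_{t+j}\mid z_t=z]-\mathbb E\Delta_{t+j}|\le C\rho^j$.*

*Moreover, $x_{i,T}/T-\Gamma_T(P)\to0$ almost surely, and changing the priors changes $\Gamma_T(P)$ by $O(1/T)$. If the rule is time-invariant, $\Gamma_T(P)$ converges.*

*Proof.* Choose $k$ with $M\sum_{j\ge k}\beta_j\le1$, and let $\ell=k+1$. With a fixed positive probability, $\xi_{t+1},\dots,\xi_{t+k}$ all have size at most 1. In that event, (1) gives $|z_{t+k}|_\infty\le R-1$. By richness, the conditional law of $z_{t+k}+\xi_{t+\ell}$ then dominates a fixed multiple of Lebesgue measure on the product of unit balls.

Hence the law of $z_{t+\ell}$, from any reachable $z_t$, dominates $\delta\nu_t$ for a probability measure $\nu_t$ that does not depend on $z_t$. This gives (i), and iterating gives (ii).

By (ii), the covariances of the increments decay geometrically, so $x_{1,T}$ has variance $O(T)$. Chebyshev's inequality and the Borel–Cantelli lemma give the almost sure limit along perfect squares. Bounded increments extend it to all $T$, and bounded disagreement extends it to all $i$.

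The claim about priors follows from (ii), using a bound that covers both priors. For a time-invariant rule, restarting at date $s$ only replaces the prior by $z_s$, which lies in a bounded set. So $\mathbb E\Delta_{s+t}-\mathbb E\Delta_t\to0$ as $t\to\infty$, uniformly in $s$. □

I next embed a rich law $P=\otimes_iP_i$ in a family. Let $\Sigma\subset V$ be an open simplex containing $0$. Let $Q_r$ be the law on its vertices with mean $r$, which is affine in $r$. Let $U$ be uniform on the ball of radius $R$. For $\omega=(\alpha,r)\in[0,1]\times\Sigma^n$, put
$$P^\omega=\bigotimes_i\Big[(1-\alpha)P_i+\frac\alpha2(U+Q_{r_i})\Big].$$
Each $P^\omega$ is rich. Its fits are $m_i(\omega)=(1-\alpha)m_i(P)+\alpha r_i/2$.

**Lemma 2.** (Analyticity) *The polynomials $\omega\mapsto\Gamma_T(P^\omega)$ are locally bounded, uniformly in $T$, on a connected complex neighborhood $\Omega$ of $[0,1]\times\Sigma^n$. Hence every subsequence has a further subsequence that converges to a holomorphic function on $\Omega$.*

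*Proof.* Take $M$ to cover the whole family. For complex $\omega$, $P^\omega$ is a complex measure of mass one. Let $\chi_t^\omega$ be the image of $(P^\omega)^{\otimes t}$ under $z_t$.

Fix a real $\omega_0$ and take $\ell,\delta$ from Lemma 1 for $P^{\omega_0}$. For $\omega$ in a small complex ball around $\omega_0$, the measures $(P^\omega)^{\otimes j}$ and $(P^{\omega_0})^{\otimes j}$ differ by at most $\delta/2$ in total variation for all $j\le\max\{\ell,t_0\}$.

Let $h_t$ be the total variation of $\chi_t^\omega-\chi_t^{\omega_0}$, a measure of mass zero. Then $h_{t_0}\le1$, and for $t\ge t_0$,
$$h_{t+\ell}\le(1-\delta)h_t+\tfrac\delta2(1+h_t).$$
So $h_{t_0+j\ell}\le1$ for all $j$, and every $\chi_t^\omega$ has total variation at most 3. The expectation of $\Delta_{t+1}$ is the integral of a uniformly bounded function against $\chi_t^\omega\otimes P^\omega$, so it is uniformly bounded on the ball.

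Let $\Omega$ be the union of these balls, and apply Montel's theorem. □

Fix a state $\theta_0$. For $w\in V$, use the coordinates $w^\theta=w(\theta_0)-w(\theta)$, where $\theta\ne\theta_0$.

**Lemma 3.** (Analytic selections) *Let $K\ge3$. Let $\Gamma$ be a real-analytic map from a connected open neighborhood of $0$ in $V^n$ to $V$. Suppose that, for $m$ near $0$,*
$$\Gamma^\theta(m)\ge\min_im_i^\theta\quad\text{for all }\theta\ne\theta_0,\tag{4}$$
$$\text{some } i \text{ has }\ \Gamma^\theta(m)\le m_i^\theta\quad\text{for all }\theta\ne\theta_0.\tag{5}$$
*Then there is an individual $d$ such that $\Gamma(m)=m_d$ for all $m$.*

*Proof.* The conditions give $\Gamma(0)=0$. They are closed and invariant under positive scaling, so the derivative $\Lambda$ of $\Gamma$ at $0$ satisfies them everywhere. Each linear functional $\Lambda^\theta$ lies between $\min_im_i^\theta$ and $\max_im_i^\theta$. It therefore equals $\sum_iw_i^\theta m_i^\theta$ for a probability vector $w^\theta$.

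Suppose $w_j^\theta>0$ and $w_k^{\theta'}>0$, with $\theta\ne\theta'$ and $j\ne k$. Set $m_j^\theta=m_k^{\theta'}=1$ and all other coordinates to zero. Then $\Lambda(m)$ is positive in both coordinates, while no $m_i$ is. This contradicts (5). Since there are at least two coordinates, all the $w^\theta$ are concentrated on one individual $d$. Thus $\Gamma(m)=m_d+O(|m|_\infty^2)$.

Now fix $\theta$ and another coordinate $\theta'$. Consider the profile with $m_i^\theta=\varepsilon$ and $m_i^{\theta'}=-\varepsilon$ for $i\ne d$, and all other coordinates zero. For small $\varepsilon$, on an open neighborhood of this profile, we have $\Gamma^{\theta'}>m_i^{\theta'}$ for all $i\ne d$. So (5) must hold with $i=d$, giving $\Gamma^\theta\le m_d^\theta$.

On the same neighborhood, (4) reads $\Gamma^\theta\ge m_d^\theta$. Hence $\Gamma^\theta=m_d^\theta$ on an open set, and everywhere by analyticity. □

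**Lemma 4.** (A test for dictatorship) *Let $K\ge3$. Suppose that for every rich $P$, every limit point $\gamma$ of $\Gamma_T(P)$, and every $c\in V$ with $|c|<1$:*

*(a) if $\theta_0$ uniquely maximizes every $m_i+c$, then it maximizes $\gamma+c$;*

*(b) if $\theta_0$ uniquely maximizes $\gamma+c$, then it maximizes some $m_i+c$.*

*Then the rule is a dictatorship.*

*Proof.* Suppose $|m_i^\theta|<\eta$ for all $i,\theta$, where $\eta$ is small. Apply (a) with $c^\theta=\varepsilon-\min_im_i^\theta$ and let $\varepsilon\downarrow0$. This gives (4) for $\gamma$.

Next apply (b) with $c^\theta=\varepsilon-\min\{\gamma^\theta,\eta\}$, which is small by (4). Letting $\varepsilon\downarrow0$, some $i$ has $m_i^\theta\ge\min\{\gamma^\theta,\eta\}$ for all $\theta$. Since $m_i^\theta<\eta$, this gives (5).

Fix a rich $P$, and let $\Gamma$ be any subsequential limit from Lemma 2. For $\alpha$ near 1, the map $r\mapsto m(\alpha,r)$ is an affine bijection from $\Sigma^n$ onto a convex neighborhood of $0$. Lemma 3 gives $\Gamma(\alpha,\cdot)=m_{d(\alpha)}(\alpha,\cdot)$. By continuity, $d(\alpha)$ is a constant $d$ for $\alpha$ near 1. By the identity theorem, $\Gamma=m_d$ on all of $\Omega$.

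It remains to show that $d$ does not depend on the subsequence or the environment. Fix $r$ with distinct components. The sequence $\Gamma_T(P^{(1,r)})$ does not depend on $P$, and priors affect it only by $O(1/T)$. It is bounded, its limit points lie in the finite set $\{r_1/2,\dots,r_n/2\}$, and its successive differences tend to zero. It therefore converges, and its limit determines $d$.

Taking $\alpha=0$ gives $\Gamma_T(P)\to m_d(P)$. Lemma 1 completes the proof. □

**Lemma 5.** (Small perturbations) *Suppose the rule is equicontinuous. For every rich $P$ and $\eta>0$, there is $\varepsilon>0$, independent of the priors, with the following property. If each $\xi_t$ is perturbed by a function of $(\xi_1,\dots,\xi_t)$ of size at most $\varepsilon$, then $\limsup_T|x_{i,T}/T-\Gamma_T(P)|\le\eta$ almost surely.*

*Proof.* Let $M$ exceed the size of the signals by 1, so that perturbed histories remain within the bounds. Divide time after $t_0$ into blocks of length $H$.

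By Lemma 1(ii), from any reachable value, the expected sum of unperturbed increments over a block is within $C$ of the sum of the $\mathbb E\Delta_t$ over that block. Here $C$ does not depend on $H$. By equicontinuity, for small enough $\varepsilon$, perturbing the signals within a block changes the sum by at most 1.

The strong law for bounded martingale differences, applied to the blocks, bounds the limit superior by $(C+1)/H$. Choose $H$ large. □

### A.2 Proof of Theorem 1

Let $P$ be rich and let $\gamma$ be a limit point of $\Gamma_T(P)$. In the environment shifted by $c$, Lemma 1 gives $x_{i,T}/T\to\gamma+c$ almost surely along a subsequence. Along it, a state that does not maximize $\gamma+c$ receives vanishing probability. A unique maximizer receives probability tending to one.

(i) By this observation, immunity implies (a) and (b). Apply Lemma 4.

(ii) Suppose instead that society learns the truth almost surely whenever $n-1$ individuals are innocuous. Take a limit $\Gamma$ from Lemma 2 at $\alpha=1$, and view it as a function of $m=r/2$.

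Suppose $n-1$ individuals share a small fit $w$ and $\Gamma(m)\ne w$. Let $\theta^*$ minimize $\Gamma(m)-w$, and shift by $c=-w+\varepsilon\Pi\mathbf 1_{\theta^*}$. Those individuals are now innocuous. For small $\varepsilon$, however, $\theta^*$ does not maximize $\Gamma(m)+c$. This is a contradiction, so $\Gamma(m)=w$.

In particular, $\Gamma$ vanishes when only one $m_i$ is nonzero, so its derivative at $0$ is zero. But $\Gamma(w,\dots,w)=w$ for all small $w$, which is a contradiction.

Finally, suppose the rule is equicontinuous. Each contradiction above, including a failure of (a) or (b), rests on strict inequalities among the coordinates of $\gamma+c$ and of the $m_i+c$. Round each individual's signal to a fine finite grid. The fits change arbitrarily little, and by Lemma 5 so does the asymptotic value of $x_{i,T}/T$. The same contradiction thus arises in a finite independent environment. □

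### A.3 Proof of Theorem 2

**Lemma 6.** (Medians and ballots) *The set $\mathcal M$ is nonempty, compact and convex. A point $\gamma\in V$ belongs to it if and only if there are probability distributions $q_i$ on $\Theta$ such that*
$$q_i\text{ is supported on }\arg\max(m_i-\gamma),\qquad\sum_i\pi_iq_i(\theta)=\frac1K\quad\text{for all }\theta.\tag{6}$$

*Proof.* The function $J$ is convex and coercive on $V$. Its subgradients are the vectors $-\Pi\sum_i\pi_iq_i$, with $q_i$ supported as in (6). The second condition says that one of them is zero. □

The slope of $\varphi_t$ lies in $[a_t,a_t+b_t]\subset[0,1]$. Each revised log odds is therefore a convex combination of the individual's own log odds and her neighbors' average. This gives Assumption 1. Assumption 2 holds because gaps are unchanged by a common shift.

On $V^n$, write $\langle v,w\rangle=\sum_i\pi_i\,v_i\cdot w_i$, with norm $\|\cdot\|$. Put $\bar w=\sum_i\pi_iw_i$ and $\tilde w_i=w_i-\bar w$. Stationarity and irreducibility give a constant $\kappa>0$ such that
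$$\langle w,(A-I)w\rangle=-\frac12\sum_{i,j}\pi_iA_{ij}|w_i-w_j|^2\le-\kappa\|\tilde w\|^2.$$
Also $\kappa\|\tilde w\|\le\|(A-I)w\|\le2\|\tilde w\|$, and $(A-I)w$ has $\pi$-average zero.

Let $u_{i,t}=\Pi\varphi_t(g_{i,t})$. Then $\bar g_t=0$ and $g_{t+1}=g_t+(A-I)(u_t+\xi_{t+1})$. Define
$$\Psi_t(g)=\frac12\sum_{i,\theta}\pi_i\Big[a_tg_i(\theta)^2+b_t\max\{g_i(\theta)-L_t,0\}^2\Big].$$
This function is convex in $g$ and nonincreasing in $t$. Its gradient on $V^n$ is $2b_t$-Lipschitz and equals $u_t$ at $g_t$.

For a fixed $k\in V^n$, put $W_t=\Psi_t(g_t)+\langle k,g_t\rangle$ and $v_t=u_t+k$. Then
$$W_{t+1}\le W_t+\langle v_t,g_{t+1}-g_t\rangle+b_t\|g_{t+1}-g_t\|^2.$$
Once $8b_t\le\kappa/2$, it follows that
$$W_{t+1}\le W_t-\frac\kappa2\|\tilde v_t\|^2+\langle\tilde v_t,(A-I)(\xi_{t+1}-k)\rangle+Cb_t.\tag{7}$$

**Step 1: disagreement is $O(L_t)$ on every path.** Write $\psi_t=\Psi_t(g_t)$. With $k=0$ and bounded signals, (7) gives
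$$\psi_{t+1}\le\psi_t-\frac\kappa4\|\tilde u_t\|^2+C.$$
The coordinates of $g_{i,t}$ sum to zero, so $|g_{i,t}|\le2K\max_\theta g_{i,t}(\theta)$. Hence
$$\|g_t\|\le C\big(L_t+\sqrt{\psi_t/b_t}\big).\tag{8}$$
Convexity and $\bar g_t=0$ give $\psi_t\le\langle u_t,g_t\rangle\le\|\tilde u_t\|\|g_t\|$. If $\psi_t\ge b_tL_t^2=\lambda_t^7$, then (8) implies
$$\|\tilde u_t\|\ge\sqrt{b_t\psi_t}/C\ge\lambda_t/C.$$

So, after a fixed date, $\psi_t$ falls by at least 1 whenever $\psi_t\ge\lambda_t^7$, and it never rises by more than $C$. Eventually $\psi_t\le\lambda_t^7+C$, and hence $\|g_t\|\le CL_t$. The dates and constants are uniform over priors and signals of bounded size.

Since $\kappa\|\tilde y_t\|\le\|g_t\|$ and $\|u_t\|\le\|g_t\|$, we obtain
$$|x_{i,t}-\bar y_t|\le CL_t=o(\lambda_t^7).\tag{9}$$
This proves the tolerance claim, with $\beta_k=0$.

**Step 2: individuals move at nearly the same speed.** Now take $k=m$, so that $v_t=m+u_t$ is the expected increment of $y_t$. Put $\gamma_t=\bar v_t$ and $e_t=\|\tilde v_t\|$.

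The inner product in (7) is a martingale difference bounded by $Ce_t$. By the strong law for square-integrable martingales, its partial sums are almost surely at most $\frac\kappa4\sum_{t\le T}e_t^2+O(1)$. Step 1 gives $W_{T+1}\ge-CL_T$. Summing (7), we get
$$\sum_{t\le T}e_t^2=O\Big(L_T+\sum_{t\le T}b_t\Big)=O(T\lambda_T^{-5}).$$
The last equality uses $\lambda_t\ge\lambda_T(t/T)^{1/12}$ for $t\le T$. By the Cauchy–Schwarz inequality,
$$\sum_{t\le T}e_t=O(T\lambda_T^{-5/2}).\tag{10}$$

We have $\bar y_{t+1}-\bar y_t=\gamma_t+\bar\xi_{t+1}-\bar m$ and $L_T=O(T^{1/2})$. Thus (9), Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely,
$$x_{i,T}=\sum_{t<T}\gamma_t+O(T^{2/3}).\tag{11}$$

**Step 3: the common speed is a median.** For each $\theta$, some $i$ has $g_{i,t}(\theta)\le0$. The coordinates of $\varphi_t(g_{i,t})$ have a nonnegative sum, so $u_{i,t}(\theta)\le0$. Thus $\gamma_t(\theta)\le m_i(\theta)+Ce_t$. Since $\gamma_t\in V$,
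$$|\gamma_t|\le C(1+e_t).\tag{12}$$

Consider dates tending to infinity along which $e_t\to0$ and $\gamma_t\to\gamma$. Let $w_{i,t}=b_t\max\{g_{i,t}-L_t,0\}$. Since $a_tL_t\to0$, we have $\Pi w_{i,t}\to\gamma-m_i$. The smallest coordinate of $w_{i,t}$ is zero, so
$$w_{i,t}(\theta)\to\max(m_i-\gamma)-(m_i-\gamma)(\theta).$$

The vectors (3) are bounded, sum to one, and have $\pi$-average $1/K$ in each coordinate. Their negative parts are $w_{i,t}/(K\lambda_t)$, which tend to zero. Along a further subsequence, they converge to probability distributions $q_i$. If $q_i(\theta)>0$, then $w_{i,t}(\theta)=0$ eventually, so $\theta$ maximizes $m_i-\gamma$. Hence (6) holds and $\gamma\in\mathcal M$.

Together with (12), this shows that for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\operatorname{dist}(\gamma_t,\mathcal M)\le\varepsilon+C_\varepsilon e_t$ for all large $t$. Part (i) follows from (10), (11) and the convexity of $\mathcal M$.

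For part (ii), let $\gamma\in\mathcal M$ and suppose $\theta$ maximizes $\gamma$. If $q_i(\theta)>0$, then $\theta$ maximizes both $m_i-\gamma$ and $\gamma$, so $\theta\in\Theta_i$. Therefore $S(\theta)\ge\sum_i\pi_iq_i(\theta)=1/K$.

If instead $S(\theta)<1/K$, compactness implies that $\max\gamma-\gamma(\theta)$ is bounded away from zero on $\mathcal M$. Part (i) then gives exponential decay.

**Step 4: dominated states vanish.** Let $d_i=m_i(\theta)-m_i(\theta')\ge0$, with $d_j>0$. Let $h_i=g_{i,t}(\theta)-g_{i,t}(\theta')$. Then
$$v_{i,t}(\theta)-v_{i,t}(\theta')=d_i+s_ih_i\qquad\text{for some }s_i\in[a_t,2b_t].$$
Average these equations with weights proportional to $\pi_i/s_i$. The terms in $h_i$ cancel, because $\sum_i\pi_ih_i=0$. The weight on $j$ is at least $\pi_ja_t/(2b_t)$. Therefore
$$\gamma_t(\theta)-\gamma_t(\theta')\ge\frac{\pi_jd_j}{2\lambda_t^2}-Ce_t.$$
By (10) and (11),
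$$x_{i,T}(\theta)-x_{i,T}(\theta')\ge\frac{\pi_jd_j}{2}T\lambda_T^{-2}-O(T\lambda_T^{-5/2})-O(T^{2/3}).$$
The first term is at least a positive multiple of $T^{5/6}$, and it dominates the other two. This proves (iii).

Under correct specification, $m_i(\theta^*)-m_i(\theta')$ is a Kullback–Leibler divergence. It is nonnegative, and it is positive when $i$ can distinguish the two states. This gives the last claim. □

### A.4 Proofs of Corollary 1 and Remark 1

Necessity in Corollary 1 is Theorem 1(i). For sufficiency, set $\lambda_1=2$ and
$$\lambda_{t+1}=\min\Big\{\lambda_t(1+1/t)^{1/12},\ \max\{2,\tau_{t+1}^{1/7}\}\Big\}.$$
This is a schedule, and $\lambda_t^7\le\tau_t$ eventually. Use the tolerant rule with $A_{ij}=1/n$.

For any $d$ and $R$, take an $R$-rich environment in which $m_d=0$ and everyone else has the same unique best fit. These others hold centrality at least $1/2>1/K$, so (6) fails at $\gamma=0$. Thus $m_d\notin\mathcal M$, and $d$ is not a dictator.

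For Remark 1, let $\gamma,\gamma'\in\mathcal M$, and let $q$ satisfy (6) for $\gamma$. Then
$$J(\gamma')\ge\sum_i\pi_i\,q_i\cdot(m_i-\gamma')=\sum_i\pi_i\,q_i\cdot m_i=J(\gamma).$$
Equality holds, so $q$ also satisfies (6) for $\gamma'$. Hence $\gamma-\gamma'$ is constant on the support of each $q_i$.

Let $E=\arg\max(\gamma-\gamma')$. Each support lies inside $E$ or is disjoint from it, so some coalition has centrality $|E|/K$. By hypothesis $E=\Theta$, and so $\gamma=\gamma'$.

A common shift of the fits translates the median by the same vector. Ties between its coordinates therefore occur only on a null set of profiles, by Fubini's theorem. □

### A.5 Proof of Proposition 1

(i) Label states and groups by the integers modulo $K$. Take an independent environment in which members of group $k$ have $m_i(\theta)-m_i(\theta+1)=1$ for all $\theta\ne k$.

For a given $\theta$, shift by $\Pi c$, where $c(\theta)=0$, $c(\theta+1)=1/2$, and all other coordinates are sufficiently negative. With $\theta^*=\theta$, everyone outside group $\theta$ is innocuous. If society learns almost surely, then in the unshifted environment
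$$x_{1,t}(\theta)-x_{1,t}(\theta+1)-t/2\to+\infty\quad\text{almost surely}.$$
This cannot hold for all $\theta$, since the left-hand sides sum to $-Kt/2$.

(ii) Shift by $-\varepsilon\Pi\mathbf 1_{\theta^*}$. Now $\theta^*$ is nobody's best fit, so its probability vanishes by immunity. In the unshifted environment, it follows that almost surely
$$x_{i,t}(\theta^*)-\max_{\theta\ne\theta^*}x_{i,t}(\theta)\le\varepsilon t\quad\text{for all large }t.$$
Let $\varepsilon\downarrow0$ along a sequence. □

### A.6 Proofs of Proposition 2 and Corollary 2

I verify (a) and (b) of Lemma 4 for the tail $f^0$. Let $P$ be rich for $f^0$. By Lemma 1, $\Gamma_T(P)$ converges to some $\gamma$. Suppose (a) or (b) fails at a shift $c$. Choose $\eta$ small relative to the strict inequalities in that failure, and take $\varepsilon$ from Lemma 5.

Round the signals to a finite grid, with error below $\varepsilon/2$ and small enough to preserve the strict inequalities among the fits. Then shift by $c$.

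Let $G$ be the set of profiles whose beliefs are all within a given distance of the point mass on $\theta_0$. Choose this distance so small that $|f-f^0|_\infty\le\varepsilon/2$ on $G$. Let $\hat f$ equal $f$ on $G$ and $f^0$ elsewhere. The difference $\hat f-f^0$ can be treated as a perturbation of the next signal. By Lemma 5, under $\hat f$ and from every prior,
$$\limsup_T|x_{i,T}/T-\gamma-c|\le\eta\quad\text{almost surely}.\tag{13}$$

Suppose that under one of $f$ and $\hat f$, all beliefs converge to $\theta_0$ with positive probability. By time invariance and the Markov property, there is a prior from which that process stays in $G$ forever and converges to $\theta_0$ with positive probability. On this event the two processes coincide. So the other rule also leads to $\theta_0$ with positive probability from that prior.

If (a) fails, immunity makes beliefs converge to $\theta_0$ under $f$, while (13) rules this out under $\hat f$. If (b) fails, (13) makes beliefs converge to $\theta_0$ under $\hat f$, while immunity rules this out under $f$. Both cases are contradictions, which proves Proposition 2.

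For Corollary 2, let $f^0$ take the power mean, with weights $A$, of the odds of each $\theta$ against $\theta_0$. Then $f-f^0\to0$ as all beliefs approach $\theta_0$. Power means are continuous, monotone and homogeneous, so $f^0$ is continuous and admissible. It is also nonexpansive in the supremum norm on these log odds.

Choose $k$ such that $A^k$ has positive entries. If $p\ne0$, the $k$-th iterate of $f^0$ is a power mean with weights $A^k$, and its output has bounded disagreement. By nonexpansiveness, $D(x_t)\le C+C\sum_{j<k}|\xi_{t-j}|_\infty$ under $f^0$ for $t\ge k$. If $p=0$, disagreement decays geometrically. So $f^0$ is a tail.

By Jensen's inequality, $f^0$ never lowers the $\pi$-average of these log odds if $p\ge0$, and never raises it if $p\le0$. A dictator's drift $m_d(\theta)-m_d(\theta_0)$ would therefore always lie on the same side of the $\pi$-average of the individual drifts. This is impossible, because $\pi_d<1$ and rich environments can have any fits. □

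### A.7 Proof of Proposition 3

I keep the notation of Section A.3, with the discounted gaps. Write $g_t=B_ty_t$, where $B_t=(1-1/\lambda_t)A-I$. Then $\|B_t\|\le2$ and $\langle w,B_tw\rangle\le-\|w\|^2/\lambda_t$, so $\|y_t\|\le\lambda_t\|g_t\|$. Moreover,
$$g_{t+1}=g_t+B_{t+1}(u_t+\xi_{t+1})+(B_{t+1}-B_t)y_t,$$
and the last term has norm at most $\|g_t\|/t$. For large $t$, the calculation behind (7) gives
$$W_{t+1}\le W_t-\frac{\|v_t\|^2}{2\lambda_t}+\langle v_t,B_{t+1}(\xi_{t+1}-k)\rangle+Cb_t+\frac{C\lambda_t\|g_t\|^2}{t^2}.\tag{14}$$

**Step 1: gaps are $O(L_t)$.** Take $k=0$. If $\psi_t\ge\lambda_t^7$, then (8) and $\psi_t\le\|u_t\|\|g_t\|$ give
$$\|u_t\|^2\ge b_t\psi_t/C\qquad\text{and}\qquad\|g_t\|\le C\|u_t\|/b_t.$$
The last term of (14) is then $o(\|u_t\|^2/\lambda_t)$. If $\psi_t<\lambda_t^7$, that term is $o(1)$. In both cases,
$$\psi_{t+1}\le\psi_t-\frac{\|u_t\|^2}{8\lambda_t}+C\lambda_t.$$
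So $\psi_t$ falls by at least 1 whenever it exceeds a sufficiently large multiple of $\lambda_t^7$. Hence $\psi_t=O(\lambda_t^7)$ and $\|g_t\|=O(L_t)$.

**Step 2: the target.** Let $g_t^*$ minimize $\Psi_t(g)+\langle m,g\rangle$ over $V^n$, with minimum value $W_t^*$. The first-order condition says that $\varphi_t(g^*_{i,t}(\theta))+m_i(\theta)$ does not depend on $\theta$. So $g_{i,t}^*$ is constant on $\Theta_i$, where it takes its smallest value, which is nonpositive.

It follows that $\varphi_t(g^*_{i,t}(\theta))\le C$. Thus $g^*_{i,t}(\theta)\le L_t+C/b_t$ and $\|g_t^*\|=O(L_t)$.

Since $a_tL_t\to0$, the value $\varphi_t(g^*_{i,t}(\theta))$ tends to zero on $\Theta_i$. It therefore tends to a positive constant off $\Theta_i$, which forces $g^*_{i,t}(\theta)>L_t$ there for large $t$. Consequently,
$$g^*_{i,t}(\theta)/L_t\to1-K\,\mathbf 1\{\theta\in\Theta_i\}/|\Theta_i|.\tag{15}$$

**Step 3: gaps track the target.** Take $k=m$ and put $E_t=W_t-W_t^*$. Since $\Psi_t$ is $a_t$-strongly convex,
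$$\frac{a_t}2\|g_t-g_t^*\|^2\le E_t\le\frac{\|v_t\|^2}{2a_t}.$$
We also have
$$W_t^*-W_{t+1}^*\le(\Psi_t-\Psi_{t+1})(g^*_{t+1})=O(\lambda_t^7/t)=O(b_t).$$
So, after some date $t_1$, (14) becomes
$$E_{t+1}\le E_t-\frac{\|v_t\|^2}{2\lambda_t}+N_t+Cb_t,$$
where $N_t$ is a martingale difference bounded by $C\|v_t\|$.

By the conditional Hoeffding lemma and Markov's inequality, for $s\le t$,
$$\mathbb P\Big(\sum_{r=s}^{t-1}\Big[N_r-\frac{\|v_r\|^2}{4\lambda_t}\Big]>\lambda_t^2\Big)\le e^{-\lambda_t/C}.$$
These probabilities are summable over all pairs $s\le t$. Almost surely, for all large $t$ and all $s\in[t_1,t]$, we therefore have
$$E_t\le E_s+\lambda_t^2+\sum_{r=s}^{t-1}\Big(C\lambda_r^{-5}-\tfrac12\lambda_r^{-8}E_r\Big).$$
A summand is negative when $E_r>2C\lambda_r^3$. Let $s$ be the last date in $[t_1,t]$ at which $E_s\le2C\lambda_s^3$, or $t_1$ if there is none. This gives $E_t=O(\lambda_t^3)$, so $\|g_t-g_t^*\|=O(\lambda_t^5)=o(L_t)$.

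Finally, $\bar y_t=-\lambda_t\bar g_t$, so (15) gives $\bar y_t(\theta)/\lambda_t^7\to K\sigma(\theta)-1$. Also $(A-I)y_t=g_t+Ay_t/\lambda_t=O(L_t)$. Hence $x_{i,t}-\bar y_t=O(L_t)=o(\lambda_t^7)$, and the same limit holds for every individual. □
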